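\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf Constructing Bayes Minimax Estimators without Transform Inversion
and from the Sparsest Possible Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourdrinier, Strawderman and Wells proposed to construct Bayes minimax
estimators of a multivariate normal mean by solving a differential equation and
inverting an $I$-transform. The inverse need not exist as a prior, and the method
produced no proper prior outside the variance mixtures of normals. We replace the
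inversion by a direct transform, which turns every positive solution of the same
equation into a prior with a minimax Bayes rule. We then show that such a prior
can be concentrated on spheres, and we find how many spheres are needed. Their
least number within distance $R$ of the origin is asymptotic to
$R\sqrt{\log R}/(\pi\sqrt2)$. It rises to $R\sqrt{\log R}/\pi$ if the square root
of the marginal must be superharmonic. Both values are attained by proper priors
in every dimension $k\ge5$. For priors made of point masses, the least number of
points has order $R^k(\log R)^{k/2}$, and we obtain the exact constants for $k=8$
and $k=24$.
\end{abstract}

\vfill
\noindent AMS 2020 subject classifications: Primary 62C20, 62C10, 62C15;
secondary 41A55, 44A15.

\noindent Keywords and phrases: Bayes estimate, discrete prior, integral
transformations, minimax estimate, multivariate normal mean, superharmonic
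functions.
\eject

\section{Introduction}

A proper Bayes estimator of a normal mean is admissible, and a minimax estimator
is never worse than the observation itself. A prior that secures both properties
is therefore valuable, but such priors are hard to find. This paper concerns
their construction, and the question of how far they can be from the smooth
hierarchical priors in current use.

Let $X\sim\mathcal N_k(\theta,I_k)$, with quadratic loss. A prior with marginal
density $m$ has Bayes estimator $X+\nabla\log m(X)$ (Brown \cite{Bro71}), and
Stein \cite{Ste81} showed that this estimator is minimax if $\Delta\sqrt m\le0$.
Strawderman \cite{Str71,Str72} proved that spherical proper Bayes minimax
estimators exist exactly when $k\ge5$. His priors are variance mixtures of
normals, as are those of Fourdrinier, Strawderman and Wells \cite{FSW98}.
Kubokawa \cite{Kub07,Kub09} gave sufficient conditions for general spherical
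prior densities, together with an integral inequality that relaxes Stein's
differential inequality. Recently, Bhagwat, Strawderman and George \cite{BSG26}
obtained proper Bayes minimax rules from combinations of variance mixtures with
different centers.

Our starting point is the main theorem of Fourdrinier, Strawderman and Wells
\cite[Section 3.1]{FSW25}. Its first part writes Stein's condition in terms of an
$I$-transform. Its second part chooses a function $\varphi\le0$, solves
\begin{equation}\label{ode}
 z''(u)+\frac{k-1}{u}\,z'(u)-\frac12\,\varphi(u)\,z(u)=0 ,
\end{equation}
and inverts the $I$-transform to look for a prior with marginal $z^2(\|x\|)$.
That theorem has three limitations. It assumes that the inverse exists, and the
inverse must also be nonnegative. It gives no way of making the prior proper, a
problem left open in \cite[Section 5]{FSW25}. Finally, it can only reach priors
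that satisfy Stein's condition.

Theorem \ref{main} removes all three. Every positive solution of \eqref{ode}
yields an explicit prior with a minimax Bayes rule, and properness can be read
from $z$. The marginal is now asymptotic to $z^2$. It cannot in general be equal
to $z^2$, even for the example of \cite{FSW25}. Next, any spherical prior that
satisfies Stein's condition with a small margin can be moved onto a discrete
family of spheres, with an arbitrarily small change in risk and no loss of
minimaxity. The number of spheres used is asymptotically the least possible among
all spherical priors with a minimax Bayes rule. It is smaller, by a factor of
exactly $\sqrt2$, than the least number compatible with Stein's condition. We
know of no earlier Bayes minimax estimator of an unrestricted normal mean whose
prior is singular with respect to Lebesgue measure.

The closest work on the size of supports concerns other problems. Zhang
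\cite{Zha09} and Ma, Wu and Yang \cite{MWY24} approximate normal mixtures by
finite mixtures through local moment matching, and \cite{MWY24} determines the
number of components up to constant factors. We borrow this idea, and match
trigonometric moments in order to reach the exact constant. Barletta and Dytso
\cite{BD26} bound from below the Fisher information of mixtures with finitely
many atoms or shells. They deduce a lower bound of order $R\sqrt{\log R}$ for the
support size of the least favorable prior when the mean is bounded by $R$. Our
counting argument is a localized form of the linear programming bound of
Delsarte, Goethals and Seidel \cite{DGS77} and Cohn and Elkies \cite{CE03}. A
closely related use of that bound, for point configurations whose spectrum has a
gap, is due to Cohen, Cohn and Viazovska \cite{CCV26}.

Section 2 describes the model and the minimaxity conditions. Section 3 contains
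the main theorem and an example. Section 4 treats priors made of point masses,
and Section 5 gives some concluding remarks. The auxiliary lemmas are proved in
the Appendix.

\section{The Model}

Throughout, $k\ge3$. We write $p_t$ for the $\mathcal N(0,tI)$ density,
$P_t\mu=p_t*\mu$ for a function or a measure $\mu$, and
$\hat\mu(\xi)=\int e^{-i\xi\cdot y}\mu(dy)$. The closed ball with center $a$ and
radius $R$ is $B(a,R)$, with $B_R=B(0,R)$, and $|A|$ is the Lebesgue measure of
$A$. We set $\br x=1+\|x\|$, so that $\br{x+y}\le\br x\br y$. The letter $C$
denotes a finite constant whose value may change from one occurrence to the next.

A \emph{prior} is a nonzero Borel measure $\Pi$ on $\R^k$ whose marginal
$m=P_1\Pi$ is finite everywhere. It is \emph{proper} if its total mass is finite.
The function $m$ is smooth and positive, and the (generalized) Bayes estimator is
$\delta_\Pi(X)=X+\gamma(X)$, where $\gamma=\nabla\log m$. Its risk is
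$\Risk(\theta,\Pi)=E_\theta\|\delta_\Pi(X)-\theta\|^2$, and the minimax risk is
$k$. The function $\log m(x)+\|x\|^2/2$ is the logarithm of a Laplace transform,
hence convex. Therefore
\begin{equation}\label{mono}
 \{\gamma(a+y)-\gamma(a)\}\cdot y\ge-\|y\|^2
 \qquad\text{and}\qquad \dv\gamma\ge-k .
\end{equation}
When $\gamma$ and $\dv\gamma$ are bounded, Stein's integration by parts gives
\begin{equation}\label{sure}
 \Risk(\theta,\Pi)=k+E_\theta[U(X)],\qquad
 U=2\dv\gamma+\|\gamma\|^2=2\,\frac{\Delta m}{m}-\|\gamma\|^2
  =4\,\frac{\Delta\sqrt m}{\sqrt m}.
\end{equation}

We shall compare two conditions on a prior, indexed by $\kappa\in\{1,2\}$:
\begin{itemize}
\item[$(C_1)$] $\Risk(\theta,\Pi)\le k$ for every $\theta$, that is, $\delta_\Pi$
is minimax;
\item[$(C_2)$] $U(x)\le0$ for every $x$, that is, $\sqrt m$ is superharmonic.
\end{itemize}
The $I$-transform inequality of \cite{FSW25} is the strict form of $(C_2)$ for a
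spherical prior with a density. Each condition has a version with a margin:
\begin{itemize}
\item[$(C_1^+)$] $\Risk(\theta,\Pi)\le k-c\br\theta^{-2}$ for some $c>0$ and
every $\theta$, and $\br x\|\gamma(x)\|$ is bounded;
\item[$(C_2^+)$] $U(x)\le-c\br x^{-2}$ for some $c>0$ and every $x$.
\end{itemize}
This margin has the order of the risk reduction of the James--Stein estimator.

A spherical prior is determined by its radial measure $\Lambda$, the image of
$\Pi$ under $\theta\mapsto\|\theta\|$, and its marginal has the form
$m(x)=\ell(\|x\|)$. The number, possibly infinite, of spheres of radius at most
$R$ in its support is
\[
 n_\Pi(R)=\#\big(\operatorname{supp}\Lambda\cap[0,R]\big).
\]
We identify a function $z(u)$ with the function $z(\|x\|)$ on $\R^k$. If $z$ is
positive, of class $C^2$ and superharmonic off the origin, then it is a positive
concave function of $u^{2-k}\in(0,\infty)$. Consequently
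\begin{equation}\label{radial}
 z(u)\ \text{is nonincreasing}\qquad\text{and}\qquad
 u^{k-2}z(u)\ \text{is nondecreasing}.
\end{equation}

The following lemma is proved in Appendix \ref{A1}. It explains the index
$\kappa$, since $(C_\kappa)$ controls $\kappa$ derivatives of the marginal. Here
$\nabla^1m$ is the gradient and $\nabla^2m$ is the Hessian matrix, with the
Frobenius norm.

\begin{lemma}\label{basic}
\begin{enumerate}
\item Condition $(C_2)$ implies $(C_1)$, and $(C_1)$ implies that $\gamma$ is
bounded. For spherical priors, $(C_2^+)$ implies $(C_1^+)$.
\item Under $(C_\kappa)$, for each $\eps\in(0,1)$ there is a constant $C$ such
that
\[
 \int_{B(a,R)}\frac{\|\nabla^\kappa m(x)\|}{m(x)}\,dx\le C\,R^{k-\kappa+\eps}
 \qquad\forall a\in\R^k,\ \forall R\ge1 .
\]
\end{enumerate}
\end{lemma}

\section{General Spherical Priors}

\subsection{The Main Result}

Part 1 of the theorem below constructs a prior from any positive solution of
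\eqref{ode}. Positivity is no restriction, because the square of a solution with
a zero cannot be a marginal. Part 2 concentrates a prior on spheres, and Part 3
shows that fewer spheres will not do.

\begin{theorem}\label{main}
Let $k\ge3$ and $\kappa\in\{1,2\}$.
\begin{enumerate}
\item Let $\varphi\le0$ be continuous on $(0,\infty)$, and let $z$ be a positive
solution of \eqref{ode} on $(0,\infty)$. Then
\begin{equation}\label{transform}
 g(\theta)=\int_{\R^k}z(\theta+w)\,z(\theta-w)\,p_1(w)\,dw
\end{equation}
is the density of a spherical prior, for which
\begin{equation}\label{square}
 m=(P_2z)^2\qquad\text{and}\qquad U\le2\,\frac{P_2(\varphi z)}{P_2z}\le0 .
\end{equation}
Its Bayes estimator is minimax, and $\ell(u)\sim z^2(u)$ as $u\to\infty$. The
prior is proper if and only if $\int_1^\infty z^2(u)\,u^{k-1}du<\infty$. If
$\limsup_{u\to\infty}u^2\varphi(u)<0$, it satisfies $(C_2^+)$ and $(C_1^+)$.

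\item Let $\Pi$ be any spherical prior satisfying $(C_\kappa^+)$, and let
$\eta>0$. There is a spherical prior $\tilde\Pi$, with the same total mass, that
satisfies $(C_\kappa^+)$ and for which
\[
 |\Risk(\theta,\tilde\Pi)-\Risk(\theta,\Pi)|\le\eta\br\theta^{-2}
 \qquad\forall\theta\in\R^k
\]
and
\begin{equation}\label{upper}
 \lim_{R\to\infty}\frac{n_{\tilde\Pi}(R)}{R\sqrt{\log R}}
 =\frac{\sqrt{2\kappa}}{2\pi}.
\end{equation}

\item Every spherical prior $\Pi$ satisfying $(C_\kappa)$, proper or not, obeys
\begin{equation}\label{lower}
 \liminf_{R\to\infty}\frac{n_\Pi(R)}{R\sqrt{\log R}}\ge\frac{\sqrt{2\kappa}}{2\pi}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part 1]
Off the origin, $\Delta z=\varphi z/2\le0$, so \eqref{radial} holds. In
particular, $z$ is locally integrable on $\R^k$ and bounded at infinity. Put
$z(0)=z(0+)\in(0,\infty]$. This is the largest value of $z$, so $z$ is
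superharmonic on all of $\R^k$. Thus $P_2z\le z$, and the tempered distribution
$-\Delta z$ is a nonnegative measure whose density off the origin is
$-\varphi z/2$. It follows that
\begin{equation}\label{lap}
 \Delta P_2z=P_2(\Delta z)\le\tfrac12P_2(\varphi z)\le0 .
\end{equation}

If $V$ and $W$ are independent $\mathcal N_k(0,I_k)$ vectors, then $V+W$ and
$V-W$ are independent $\mathcal N_k(0,2I_k)$ vectors. By this classical fact and
Tonelli's theorem,
\[
 P_1g(x)=E\big[z(x+V+W)\,z(x+V-W)\big]=\{P_2z(x)\}^2<\infty .
\]
With \eqref{sure} and \eqref{lap}, this proves \eqref{square}. Minimaxity follows
from Lemma \ref{basic}.

By \eqref{radial}, $z(x+y)/z(x)\to1$ as $\|x\|\to\infty$, for each fixed $y$.
Fatou's lemma and $P_2z\le z$ give $P_2z(x)/z(x)\to1$. Hence $\ell\sim z^2$, and
the criterion for properness follows from $\int g=\int m$. Finally, suppose that
$\varphi(u)\le-c/u^2$ for large $u$, with $c>0$. By \eqref{square}, the
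continuous function $U$ is then negative everywhere, and Fatou's lemma gives
$\limsup_{\|x\|\to\infty}\|x\|^2U(x)\le-2c$. This yields $(C_2^+)$, and
Lemma \ref{basic} yields $(C_1^+)$.
\end{proof}

\begin{proof}[Proof of Part 2]
For either value of $\kappa$ we have $\|\gamma(x)\|\le C/\br x$. Integration
along a ray gives the first of the two bounds
\begin{equation}\label{moderate}
 \ell(u')\le\ell(u)\,\br{u-u'}^{C},\qquad \Pi(A)\le C\int_{A+B_1}m(x)\,dx ,
\end{equation}
and the second follows from the definition of $m$. In particular, $\Pi$ has
polynomial growth. For a difference $D$ of two measures of polynomial growth, set
\begin{equation}\label{norm}
 [D]=\sup\left\{\frac{\br x^{\kappa t}\,|\partial^\alpha P_tD(x)|}{m(x)}\ :\
 x\in\R^k,\ t\in\{1,2\},\ |\alpha|\le2\right\}.
\end{equation}
By Lemma \ref{perturb} in Appendix \ref{A2}, both $(C_\kappa^+)$ and the risk
bound hold once $[\tilde\Pi-\Pi]$ is small enough.

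Bounded regions cause no difficulty. Let $\mu$ be a finite measure with compact
support, and let $\tilde\mu$ be obtained by moving its mass through distances at
most $h\le1$. The derivatives of $p_t$ have Gaussian decay and $1/m$ has
polynomial growth, so the mean value theorem gives
\begin{equation}\label{compact}
 [\tilde\mu-\mu]\le C_\mu\,h .
\end{equation}

\medskip\noindent\emph{Step 1: the construction.}
Choose $r_0$ large. The constants in Steps 1 to 3 do not depend on it. For
$j\ge0$, put
\[
 \tau_j=\log r_j,\qquad r_{j+1}=r_j+\tau_j^2,\qquad J_j=[r_j,r_{j+1}),
\]
\[
 T_j=\tau_j^2+2\tau_j,\qquad \rho_j=(2\kappa\tau_j+2\sqrt{\tau_j})^{1/2},\qquad
 n_j=\lceil\rho_jT_j/(2\pi)\rceil .
\]
The frequency $\rho_j$ is chosen so that
\begin{equation}\label{freq}
 e^{-t\rho_j^2/2}\le r_j^{-\kappa t}\,e^{-\sqrt{\tau_j}},\qquad t=1,2 .
\end{equation}

Let $\Lambda_j$ be the restriction of $\Lambda$ to $J_j$. There is a nonnegative
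measure $\tilde\Lambda_j$, carried by at most $n_j+1$ points of the closure of
$J_j$, such that
\begin{equation}\label{match}
 \int e^{2\pi ilr/T_j}\,(\tilde\Lambda_j-\Lambda_j)(dr)=0
 \qquad\text{for all integers } |l|\le n_j .
\end{equation}
If $\Lambda_j$ has at most $n_j+1$ support points, take
$\tilde\Lambda_j=\Lambda_j$. Otherwise, let $c_j$ be the midpoint of $J_j$ and
change the variable to $y=\tan\{\pi(r-c_j)/T_j\}$. Then
\[
 e^{2\pi il(r-c_j)/T_j}=(1+iy)^{n_j+l}\,(1-iy)^{n_j-l}\,(1+y^2)^{-n_j}.
\]
In the variable $y$, take the Gauss quadrature with $n_j+1$ nodes for the measure
$(1+y^2)^{-n_j}\Lambda_j$. Its weights are positive, its nodes lie in the convex
hull of the support, and it is exact for polynomials of degree at most $2n_j+1$
(Szeg\H o \cite[Sections 3.3 and 3.4]{Sze75}). Multiplying the weights by
$(1+y^2)^{n_j}$ gives $\tilde\Lambda_j$. By \eqref{match} with $l=0$, it has the
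same mass as $\Lambda_j$. Let $D_j$ be the spherical signed measure with radial
measure $\tilde\Lambda_j-\Lambda_j$.

\medskip\noindent\emph{Step 2: the error along a ray.}
Let $t\in\{1,2\}$, and let $\psi(y)$ be $e^{-y^2/(2t)}$ multiplied by $1$, $y$ or
$y^2$. Note that $|\psi(y)|\le Ce^{-y^2/5}$. We claim that
\begin{equation}\label{ray}
 \left|\int\psi(r-a)\,(\tilde\Lambda_j-\Lambda_j)(dr)\right|
 \le C\rho_j\,e^{-t\rho_j^2/2}\,\Lambda(J_j)\qquad\forall a\in\R .
\end{equation}
As $r_0$ is large, $e^{-\tau_j^2/20}\le e^{-t\rho_j^2/2}$. So \eqref{ray} is
clear when $\operatorname{dist}(a,J_j)>\tau_j$. Otherwise
$|r-a|\le T_j-\tau_j$ on the closure of $J_j$. For $|y|\le T_j-\tau_j$ and
$l\ne0$ we have $|y+lT_j|\ge|l|\tau_j$. Hence $\psi(y)$ differs by at most
$Ce^{-\tau_j^2/5}$ from its periodization
\[
 \sum_{l\in\mathbb Z}\psi(y+lT_j)
 =\frac1{T_j}\sum_{l\in\mathbb Z}\hat\psi(2\pi l/T_j)\,e^{2\pi ily/T_j}.
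\]
By \eqref{match}, the terms on the right with $|l|\le n_j$ contribute nothing to
\eqref{ray}. Since $|\hat\psi(\xi)|\le C\xi^2e^{-t\xi^2/2}$ for $|\xi|\ge1$, the
sum of the other terms has modulus at most
$C\int_{\rho_j}^\infty\xi^2e^{-t\xi^2/2}d\xi\le C\rho_je^{-t\rho_j^2/2}$. This
proves \eqref{ray}.

\medskip\noindent\emph{Step 3: the error in $\R^k$.}
Fix $x$, put $u=\|x\|$, and let $|\alpha|\le2$. With $\sigma$ the uniform
distribution on the unit sphere,
\[
 \partial^\alpha P_tD_j(x)=\int\!\!\int\partial^\alpha p_t(x-rv)\,
 (\tilde\Lambda_j-\Lambda_j)(dr)\,\sigma(dv).
\]
For a unit vector $v$, write $x=av+x^\perp$ with $x^\perp\cdot v=0$, so that
$\|x-rv\|^2=(r-a)^2+\|x^\perp\|^2$. As a function of $r$, the integrand is a
linear combination of the three functions $\psi(r-a)$ of Step 2, with
coefficients bounded by $Ce^{-\|x^\perp\|^2/10}$. Moreover,
\[
 \int e^{-\|x^\perp\|^2/10}\,\sigma(dv)
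 =C\int_0^\pi e^{-u^2\sin^2\vartheta/10}\sin^{k-2}\vartheta\,d\vartheta
 \le C\br x^{1-k}.
\]
Thus \eqref{ray} gives
\begin{equation}\label{near}
 |\partial^\alpha P_tD_j(x)|\le C\rho_j\,e^{-t\rho_j^2/2}\,\Lambda(J_j)\,\br x^{1-k}.
\end{equation}

Let $d_j=\operatorname{dist}(u,J_j)$. The integrand is also bounded by
$Ce^{-\|x-rv\|^2/5}\le Ce^{-d_j^2/10}e^{-\|x^\perp\|^2/10}$. Hence, when
$d_j>\tau_j$, \eqref{near} holds with an extra factor $e^{-d_j^2/20}$ on the
right. Now $\br{u-r_j}\le3\tau_j^2$ when $d_j\le\tau_j$, and
$\br{u-r_j}\le2\tau_j^2\br{d_j}$ in all cases. Therefore, for every $K>0$,
\[
 |\partial^\alpha P_tD_j(x)|\le C_K\,\tau_j^{2K+1}\,e^{-t\rho_j^2/2}\,
 \Lambda(J_j)\,\br x^{1-k}\,\br{u-r_j}^{-K}.
\]
By \eqref{moderate},
\[
 r_j^{-\kappa t}\Lambda(J_j)\le C\tau_j^C\,r_j^{k-1-\kappa t}\,\ell(r_j)
 \le C\tau_j^C\,\br x^{k-1-\kappa t}\,m(x)\,\br{u-r_j}^{C}.
\]
Using \eqref{freq} and fixing $K$ large enough, we obtain
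\[
 \frac{\br x^{\kappa t}\,|\partial^\alpha P_tD_j(x)|}{m(x)}
 \le C\,\tau_j^C\,e^{-\sqrt{\tau_j}}\,\br{u-r_j}^{-2}.
\]
The $r_j$ are at least one unit apart. Hence
$[\sum_jD_j]\le C\sup_{\tau\ge\log r_0}\tau^Ce^{-\sqrt\tau}$, which tends to $0$
as $r_0\to\infty$.

\medskip\noindent\emph{Step 4: the count.}
Fix $r_0$ large. Let the radial measure of $\tilde\Pi$ be
$\sum_j\tilde\Lambda_j$, plus the restriction of $\Lambda$ to $[0,r_0)$ with each
radius rounded down to a multiple of a small $h$. By Step 3 and \eqref{compact},
$[\tilde\Pi-\Pi]$ is as small as we wish, and the total mass is unchanged. As
$j\to\infty$,
\[
 n_j+1\sim(r_{j+1}-r_j)\,\frac{\sqrt{2\kappa\log r_j}}{2\pi},\qquad
 r_{j+1}\sim r_j .
\]
Summing over $r_j\le R$ shows that the upper limit of the ratio in \eqref{upper}
is at most $\sqrt{2\kappa}/(2\pi)$. Part 3, proved next, supplies the lower
limit.
\end{proof}

\begin{proof}[Proof of Part 3]
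Fix $s>1$ and $\eps\in(0,1/3)$, and put
\begin{equation}\label{rho}
 \rho=\{2(1-1/s)(\kappa-3\eps)\log R\}^{1/2}.
\end{equation}
Let $\nu_a$ be the probability measure proportional to $p_s(y)\,\Pi(a+dy)$. By
Lemma \ref{flat} in Appendix \ref{A3}, the $\nu_a$ have uniformly bounded second
moments. By the same lemma, there are rotation invariant sets $G_R\subset B_R$,
with $|B_R\setminus G_R|=o(R^k)$, such that
\begin{equation}\label{flateq}
 \big|\hat\nu_a(\xi)-e^{-s\|\xi\|^2/2}\big|\le CR^{-\eps}
 \qquad\text{for } a\in G_R,\ \|\xi\|\le\rho .
\end{equation}

Fix a unit vector $v$ and let $H_R=\{u\in[\sqrt R,R]:uv\in G_R\}$. For each
$\lambda\in(0,1)$, the radii $u\in[\lambda R,R]$ with $uv\notin G_R$ have measure
$o(R^k)/(\lambda R)^{k-1}=o(R)$. Hence $|H_R|\sim R$. For $u\in H_R$, let $\mu_u$
be the law of $\|uv+Y\|-u$ when $Y\sim\nu_{uv}$. This probability measure on $\R$
is carried by $\operatorname{supp}\Lambda-u$. Since
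\[
 0\le\|uv+y\|-u-v\cdot y\le\|y\|^2/(2u),
\]
we have $|\hat\mu_u(\xi)-\hat\nu_{uv}(\xi v)|\le C|\xi|/\sqrt R$. With
\eqref{flateq}, this gives
\[
 \sup_{u\in H_R}\ \sup_{|\xi|\le\rho}\big|\hat\mu_u(\xi)-e^{-s\xi^2/2}\big|
 =o(1/\rho).
\]
Apply Lemma \ref{count} in dimension one to the Fej\'er kernel
$f(y)=(1-\cos y)/(\pi y^2)$, for which $\hat f(\xi)=(1-|\xi|)_+$ and
$f(0)=1/(2\pi)$. It yields
\[
 n_\Pi(R+\sqrt R)\ge(1-o(1))\,\frac{\rho R}{2\pi}.
\]
Divide by $R\sqrt{\log R}$ and take the lower limit. Letting $s\to\infty$ and
$\eps\to0$ then proves \eqref{lower}.
\end{proof}

\noindent{\bf Remark.}
By Part 3 with $\kappa=2$, the priors given by Part 2 with $\kappa=1$ violate
$(C_2)$, although their Bayes rules are minimax. So no construction that
delivers a superharmonic $\sqrt m$ can produce them.

\medskip
\noindent{\bf Remark.}
Part 2 also gives priors with densities. Spread the mass of the $i$th sphere of
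$\tilde\Pi$ smoothly over a shell so thin that the bound in \eqref{compact} is at
most $2^{-i}\eta'$. For $\eta'$ small, Lemma \ref{perturb} still applies. With
$\kappa=2$, the result is a $C^\infty$ radial density that satisfies the
inequality of \cite{FSW25}. It vanishes between the shells, so the prior is not a
variance mixture of normals.

\subsection{An Example of a Proper Prior on Spheres}

The example in \cite[Section 3.2]{FSW25} is $\varphi(u)=-2b/u^2$. For
$0<b\le(k-2)^2/4$, equation \eqref{ode} has the positive solutions
\[
 z(u)=u^{-q},\qquad q\,(k-2-q)=b,\qquad 0<q<k-2 .
\]
It is suggested there that some linear combination of solutions might lead to a
proper prior. In fact, no solution leads to a prior by inversion. If $m=z^2$,
then $\varphi=U/2\ge-k$ by \eqref{mono} and \eqref{sure}, whereas $-2b/u^2$ is
unbounded below. In particular, nonnegativity of $z^2$ does not ensure that it
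comes from a prior.

Theorem \ref{main} does apply to this $\varphi$. By the formula for the moments
of a noncentral chi-squared variable, $P_2z(x)$ is proportional to
${}_1F_1(q/2;k/2;-\|x\|^2/4)$. The prior \eqref{transform} therefore has the
minimax Bayes estimator
\begin{equation}\label{example}
 \delta(X)=\left(1-\frac qk\,
 \frac{{}_1F_1(q/2+1;\,k/2+1;\,-\|X\|^2/4)}
      {{}_1F_1(q/2;\,k/2;\,-\|X\|^2/4)}\right)X .
\end{equation}
The prior is proper exactly when $q>k/2$. Such a root $q$ exists when $k\ge5$ and
$0<b<k(k-4)/4$.

As $u^2\varphi(u)=-2b<0$, Part 2 applies for both values of $\kappa$. Thus, in
every dimension $k\ge5$, there is a proper prior with a minimax Bayes rule and
\[
 n_{\tilde\Pi}(R)\sim\frac{R\sqrt{\log R}}{\pi\sqrt2},
\]
whose risk function is uniformly as close as we please to that of
\eqref{example}. There is another, with $\sqrt m$ superharmonic, for which
$n_{\tilde\Pi}(R)\sim R\sqrt{\log R}/\pi$.

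\section{The Point Mass Case}

\subsection{The Main Result}

We now drop spherical symmetry and count points instead of spheres. Put
\[
 N_\Pi(R)=\#(\operatorname{supp}\Pi\cap B_R),\qquad
 A_\kappa(R)=|B_1|\left(\frac{R\sqrt{2\kappa\log R}}{2\pi}\right)^{k}.
\]
Call $f:\R^d\to[0,\infty)$ a \emph{test function} if it is even and continuous,
$f(0)>0$, both $f$ and $\hat f$ are integrable, and $\hat f(\xi)\le0$ for
$\|\xi\|\ge1$. Test functions exist in every dimension. One example is
$f=\hat\psi^2$, where $\psi\ge0$ is smooth, even, nonzero and supported in
$B_{1/2}$. The next theorem therefore shows that the least order of $N_\Pi(R)$
for a prior with a minimax Bayes rule is $R^k(\log R)^{k/2}$.

\begin{theorem}\label{atoms}
Let $k\ge3$ and $\kappa\in\{1,2\}$.
\begin{enumerate}
\item Let $\Gamma\subset\R^k$ be a lattice of covolume $V$ whose nonzero vectors
have length at least $1$. There is a prior $\tilde\Pi$ satisfying $(C_\kappa)$,
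and proper if $k\ge5$, such that
\[
 \limsup_{R\to\infty}N_{\tilde\Pi}(R)/A_\kappa(R)\le V .
\]
\item For every prior $\Pi$ satisfying $(C_\kappa)$ and every test function $f$
on $\R^k$,
\[
 \liminf_{R\to\infty}N_\Pi(R)/A_\kappa(R)\ge(2\pi)^kf(0)/\hat f(0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 follows from Lemmas \ref{flat} and \ref{count}, with $d=k$ and
$S=\operatorname{supp}\Pi$, on letting $s\to\infty$ and $\eps\to0$.

For Part 1, take $z(u)=(1+u^2)^{-q/2}$ with $0<q<k-2$, and with $q>k/2$ if
$k\ge5$. This function solves \eqref{ode} for
\[
 \varphi(u)=-2q\,\{k+(k-2-q)u^2\}/(1+u^2)^2 .
\]
By Theorem \ref{main}, the prior $\Pi$ with density \eqref{transform} satisfies
$(C_\kappa^+)$, and $m(x)\br x^{2q}$ is bounded above and away from zero. As
$|\partial^\alpha z(x)|\le C_\alpha\br x^{-q-|\alpha|}$, differentiation under
the integral sign gives
$|\partial^\alpha g(\theta)|\le C_\alpha\br\theta^{-2q-|\alpha|}$ for every
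$\alpha$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$
on $[1,\infty)$. For $j\ge2$, now put
\[
 r_j=j^3,\qquad \zeta_j(\theta)=\zeta\{(\|\theta\|-r_j)/j\},\qquad
 g_j=(\zeta_j-\zeta_{j+1})\,g .
\]
Then $g_j\ge0$ vanishes outside the shell
$S_j=\{r_j\le\|\theta\|\le r_{j+1}+j+1\}$, and
$|\partial^\alpha g_j|\le C_\alpha r_j^{-2q}j^{-|\alpha|}$. Define $\rho_j$ from
$\tau_j=\log r_j$ as in Section 3, so that \eqref{freq} holds. Let
$\Gamma_j=(2\pi/\rho_j)\Gamma^*$, where $\Gamma^*$ is the dual lattice. Its
covolume is $V_j=(2\pi/\rho_j)^k/V$. Let $\tilde\Pi_j$ put mass $V_jg_j(\theta)$
at each $\theta\in\Gamma_j$, and let $D_j=\tilde\Pi_j-g_j(\theta)\,d\theta$. The
cells of $\Gamma_j$ have bounded diameter and the thickness of $S_j$ tends to
infinity. Therefore
\begin{equation}\label{latticecount}
 \#(\Gamma_j\cap S_j)\sim|S_j|/V_j,\qquad
 \tilde\Pi_j(\R^k)\le Cr_j^{-2q}|S_j| .
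\end{equation}

Fix $x$, $t\in\{1,2\}$ and $|\alpha|\le2$. Let $Q$ be the Taylor polynomial of
degree $12$ of $g_j$ at $x$, so that
$|g_j(\theta)-Q(\theta)|\le Cr_j^{-2q}j^{-13}\|\theta-x\|^{13}$. The quantity
$\partial^\alpha P_tD_j(x)$ is a Riemann sum minus an integral. Replacing $g_j$
by $Q$ in both changes it by at most $Cr_j^{-2q}j^{-13}$, again because the cells
have bounded diameter. For $F(\theta)=Q(\theta)\,\partial^\alpha p_t(x-\theta)$,
Poisson's formula reads
\[
 V_j\sum_{\theta\in\Gamma_j}F(\theta)-\int F(\theta)\,d\theta
 =\sum_{\xi\in\rho_j\Gamma\setminus\{0\}}\hat F(\xi).
\]
Here $|\hat F(\xi)|\le Cr_j^{-2q}\br\xi^{14}e^{-t\|\xi\|^2/2}$, and every $\xi$
in the sum has length at least $\rho_j$. Hence, by \eqref{freq} and because
$\kappa t\le4$,
\begin{equation}\label{latticeerr}
 \sup_x|\partial^\alpha P_tD_j(x)|
 \le Cr_j^{-2q}\big(j^{-13}+\rho_j^{14}e^{-t\rho_j^2/2}\big)
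 =o\big(r_j^{-2q-\kappa t}\big)\qquad(j\to\infty).
\end{equation}

Let $d_j=\operatorname{dist}(x,S_j)$. At most two indices satisfy $d_j\le j$. For
these, $\br x\le Cr_j$ and we use \eqref{latticeerr}. For the others,
$\br x\le Cd_j^3$, and bounding $D_j$ by its total variation gives
\[
 |\partial^\alpha P_tD_j(x)|\le Cj^{3k}e^{-d_j^2/5}\le Ce^{-j}\br x^{-2q-4}.
\]
It follows that $[\sum_{j\ge j_0}D_j]\to0$ as $j_0\to\infty$.

Fix $j_0$ large. The remaining density $(1-\zeta_{j_0})g$ has compact support,
and we move its mass to a fine finite grid. Let $\tilde\Pi$ be the sum of this
measure and $\sum_{j\ge j_0}\tilde\Pi_j$. By \eqref{compact} and Lemma
\ref{perturb}, $\tilde\Pi$ satisfies $(C_\kappa)$. By \eqref{latticecount}, it is
proper when $2q>k$. Finally, $|S_j|\sim|B_{r_{j+1}}\setminus B_{r_j}|$ and
$r_{j+1}\sim r_j$. Summing \eqref{latticecount} over $r_j\le R$ thus gives
$N_{\tilde\Pi}(R)\le(V+o(1))A_\kappa(R)$.
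\end{proof}

\subsection{An Example: Dimensions 8 and 24}

Put $L=\sqrt2$ if $k=8$ and $L=2$ if $k=24$. The $E_8$ lattice and the Leech
lattice, respectively, have covolume $1$ and minimal length $L$. After rescaling,
Part 1 of Theorem \ref{atoms} holds with $V=L^{-k}$.

Viazovska \cite{Via17} for $k=8$, and Cohn, Kumar, Miller, Radchenko and
Viazovska \cite{CKMRV17} for $k=24$, proved that there is a real radial Schwartz
function $\phi$ on $\R^k$ with $\phi(0)=\hat\phi(0)=1$, with $\hat\phi\ge0$
everywhere, and with $\phi(x)\le0$ for $\|x\|\ge L$. Then
$f(y)=(2\pi L)^{-k}\hat\phi(y/L)$ satisfies $\hat f(\xi)=\phi(L\xi)$. So $f$ is a
test function, and $(2\pi)^kf(0)/\hat f(0)=L^{-k}$.

The two parts of Theorem \ref{atoms} therefore match. Under $(C_\kappa)$, the
least asymptotic value of $N_\Pi(R)$ is
\[
 \frac{R^8\,(\kappa\log R)^4}{6144\,\pi^4}\quad\text{for } k=8,
 \qquad\qquad
 \frac{R^{24}\,(\kappa\log R)^{12}}{2^{36}\;12!\;\pi^{12}}\quad\text{for } k=24,
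\]
and it is attained by a proper prior. Stein's condition requires $16$ times as
many points as minimaxity in dimension $8$, and $4096$ times as many in dimension
$24$.

\section{Concluding Remarks}

The differential equation of \cite{FSW25} can be used to construct Bayes minimax
rules with no inversion step. Combined with quadrature, it yields proper priors
that are far from variance mixtures and are as sparse as minimaxity allows. The
factor $\sqrt2$ between minimaxity and Stein's condition has a simple
interpretation. Discreteness of the prior puts a ripple on the marginal, of
relative size $\omega$ say. The unbiased estimate of risk responds to first order
in $\omega$, whereas the risk averages the ripple and responds only to second
order. At distance $R$, either response must be absorbed by a risk reduction of
order $R^{-2}$.

Two questions are not settled here. We do not characterize the functions
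$\varphi$ for which $z^2$ is itself a marginal. Also, for point masses in
dimensions other than $8$ and $24$, Theorem \ref{atoms} determines the order of
growth but not the constant.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\section*{Appendix}

\subsection{On the conditions $(C_1)$ and $(C_2)$}\label{A1}

\begin{proof}[Proof of Lemma \ref{basic}]
We first show that each of the two conditions implies
\begin{equation}\label{energy}
 \int_{B(a,R)}\|\gamma\|^2\le CR^{k-2}\qquad\forall a\in\R^k,\ \forall R\ge1 .
\end{equation}

Assume $(C_1)$, and average the risk over $\theta\sim\mathcal N_k(a,(R^2-1)I_k)$.
Then $X\sim\mathcal N_k(a,R^2I_k)$, the posterior mean is $X-(X-a)/R^2$, and the
Bayes risk is $k-k/R^2$. Hence $E\|\gamma(X)+(X-a)/R^2\|^2\le k/R^2$, and so
$E\|\gamma(X)\|^2\le4k/R^2$. The density of $X$ is at least $R^{-k}/C$ on
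$B(a,R)$, which gives \eqref{energy}.

Assume $(C_2)$, so that $\|\gamma\|^2\le-2\dv\gamma$. Let $\chi$ be smooth, equal
to $1$ on $B(a,R)$, supported in $B(a,2R)$, and such that
$\|\nabla\chi\|\le2/R$. Then
\[
 \int\chi^2\|\gamma\|^2\le2\int\chi^2|\dv\gamma|
 =4\int\chi\,\nabla\chi\cdot\gamma
 \le4\Big(\int\chi^2\|\gamma\|^2\Big)^{1/2}\Big(\int\|\nabla\chi\|^2\Big)^{1/2}.
\]
This gives \eqref{energy}, and also
\begin{equation}\label{divbound}
 \int_{B(a,R)}|\dv\gamma|\le CR^{k-2}.
\end{equation}

\emph{Part 1.} Under $(C_2)$, \eqref{mono} gives $-k\le\dv\gamma\le0$ and
$\|\gamma\|^2\le2k$. So \eqref{sure} applies and $(C_1)$ holds. Next assume
$(C_1)$. If $y\in B_1$ makes an angle of at most $\pi/3$ with $\gamma(a)$, then
$\|\gamma(a+y)\|\ge\|\gamma(a)\|/2-1$ by \eqref{mono}. These $y$ fill a fixed
volume, so \eqref{energy} with $R=1$ bounds $\gamma(a)$ uniformly in $a$.
Finally, let $\Pi$ be spherical and satisfy $(C_2^+)$. Applied to $\sqrt m$,
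\eqref{radial} gives $\|\gamma(x)\|\le2(k-2)/\|x\|$. The risk bound in $(C_1^+)$
follows from \eqref{sure} and $\br X\le\br\theta\br{X-\theta}$.

\emph{Part 2.} For $\kappa=1$, use \eqref{energy} and the Cauchy--Schwarz
inequality. For $\kappa=2$, let $q=2/(2-\eps)\in(1,2)$. We use the interior
Calder\'on--Zygmund estimate \cite[Theorem 9.11]{GT01}. Combined with
Poincar\'e's inequality and rescaled, it states that every smooth $F$ satisfies
\[
 \int_{B(a,R)}\|\nabla^2F\|^q\le C_{k,q}\int_{B(a,2R)}
 \big(|\Delta F|^q+R^{-q}\|\nabla F\|^q\big).
\]
Take $F=\log m$. Since $|\dv\gamma|\le k$, \eqref{divbound}, \eqref{energy} and
H\"older's inequality bound the right side by $C(R^{k-2}+R^{k-2q})\le CR^{k-2}$.
By H\"older's inequality again,
\[
 \int_{B(a,R)}\|\nabla^2\log m\|\le CR^{k-2/q}=CR^{k-2+\eps}.
\]
As $\nabla^2m/m=\nabla^2\log m+\gamma\gamma^\top$, the result follows from
\eqref{energy}.
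\end{proof}

\subsection{Perturbation of a prior}\label{A2}

\begin{lemma}\label{perturb}
Let $\Pi$ be a spherical prior satisfying $(C_\kappa^+)$, and define $[\,\cdot\,]$
by \eqref{norm}. Let $\tilde\Pi$ be a prior of polynomial growth, not necessarily
spherical, with $\eta=[\tilde\Pi-\Pi]\le1/2$. Then, with $C$ depending only on
$\Pi$,
\[
 \|\tilde\gamma(x)-\gamma(x)\|\le C\eta\br x^{-1},\qquad
 |\Risk(\theta,\tilde\Pi)-\Risk(\theta,\Pi)|\le C\eta\br\theta^{-2}.
\]
If $\kappa=2$, then also $|\tilde U(x)-U(x)|\le C\eta\br x^{-2}$. In particular,
$\tilde\Pi$ satisfies $(C_\kappa^+)$ when $\eta$ is small enough.
\end{lemma}

\begin{proof}
Put $D=\tilde\Pi-\Pi$ and $w=P_1D$, so that $\tilde m=m+w\ge m/2$. Recall that
$\|\gamma(x)\|\le C/\br x$. We have
\[
 \tilde\gamma-\gamma=\frac{\nabla w}{m}
 -\frac{w}{m+w}\Big(\gamma+\frac{\nabla w}{m}\Big)
 =\frac{\nabla w}{m}+O(\eta\br x^{-2}).
\]
This gives the first bound, and also
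$\|\tilde\gamma\|^2-\|\gamma\|^2=O(\eta\br x^{-2})$.

Let $Y\sim\mathcal N_k(0,I_k)$. Expanding the loss gives
$\Risk(\theta,\Pi)=k+E[2Y\cdot\gamma(\theta+Y)+\|\gamma(\theta+Y)\|^2]$, and
likewise for $\tilde\Pi$. Since $\br{\theta+Y}^{-1}\le\br Y/\br\theta$,
\[
 \Risk(\theta,\tilde\Pi)-\Risk(\theta,\Pi)
 =2E\left[\frac{Y\cdot\nabla w(\theta+Y)}{m(\theta+Y)}\right]
 +O(\eta\br\theta^{-2}).
\]
On the segment from $\theta$ to $\theta+y$, $\|\gamma\|$ is bounded both by $C$
and by $C\br y/\br\theta$. Hence
\[
 \left|\frac{m(\theta+y)}{m(\theta)}-1\right|\le C\br y^2e^{C\|y\|}\br\theta^{-1}.
\]
As $\|\nabla w(x)\|/m(x)\le C\eta\br x^{-1}$, the denominator $m(\theta+Y)$ may
be replaced by $m(\theta)$ at a cost $O(\eta\br\theta^{-2})$. Integration by
parts then gives
\[
 \frac{E[Y\cdot\nabla w(\theta+Y)]}{m(\theta)}
 =\frac{\Delta P_2D(\theta)}{m(\theta)}=O(\eta\br\theta^{-2}),
\]
by the case $t=2$ of \eqref{norm}. This proves the risk bound.

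If $\kappa=2$, then $\Delta m/m=\dv\gamma+\|\gamma\|^2$ is bounded, and so
\[
 \frac{\Delta\tilde m}{\tilde m}-\frac{\Delta m}{m}
 =\frac{\Delta w-w\,\Delta m/m}{m+w}=O(\eta\br x^{-2}).
\]
The bound on $\tilde U-U$ now follows from $U=2\Delta m/m-\|\gamma\|^2$.
\end{proof}

\subsection{Fourier transforms and the size of supports}\label{A3}

The first lemma says that, near most points, a prior satisfying $(C_\kappa)$
looks like Lebesgue measure up to a frequency close to $\sqrt{2\kappa\log R}$.

\begin{lemma}\label{flat}
Let $\Pi$ satisfy $(C_\kappa)$, let $s>1$ and $\eps\in(0,1/3)$, and define $\rho$
by \eqref{rho}. Then $\nu_a(dy)=p_s(y)\,\Pi(a+dy)/P_s\Pi(a)$ is a probability
measure whose second moment is bounded uniformly in $a$. There are Borel sets
$G_R\subset B_R$, rotation invariant if $\Pi$ is spherical, such that
$|B_R\setminus G_R|\le CR^{k-\eps}$ and \eqref{flateq} holds.
\end{lemma}

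\begin{proof}
Since $\gamma$ is bounded, $e^{-C\|x\|}\le m(a+x)/m(a)\le e^{C\|x\|}$. So, for
each $t>1$, the ratio of $P_t\Pi=P_{t-1}m$ to $m$ is bounded above and away from
zero. As $\|y\|^2p_s(y)\le Cp_{2s}(y)$, the first assertion follows.

For $1\le j\le\kappa$, put
\[
 M_a(x)=\frac{m(a+x)}{P_s\Pi(a)},\qquad
 h_j(a)=\int\|\nabla^jM_a(x)\|\,p_{s-1}(x)\,dx .
\]
Then $\int M_a\,p_{s-1}=1$ and $M_a(x)\le Ce^{C\|x\|}$. Condition $(C_j)$ holds
for each $j\le\kappa$. By Tonelli's theorem and Lemma \ref{basic},
\[
 \int_{B_R}h_j(a)\,da\le C\int e^{C\|x\|}p_{s-1}(x)
 \left(\int_{B(x,R)}\frac{\|\nabla^jm\|}{m}\right)dx\le CR^{k-j+\eps}.
\]
Let $G_R$ be the set of $a\in B_R$ such that $h_j(a)\le R^{-j+2\eps}$ for
$1\le j\le\kappa$. It is rotation invariant when $\Pi$ is spherical, and Markov's
inequality gives $|B_R\setminus G_R|\le CR^{k-\eps}$.

Fix $a\in G_R$. Let $c=0$ if $\kappa=1$, and $c=\int(\nabla M_a)\,p_{s-1}$ if
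$\kappa=2$. In both cases $\|c\|\le h_1(a)\le R^{-\eps}$. The function
$F(x)=M_a(x)-1-c\cdot x$ has mean zero under $p_{s-1}$, and so does its gradient
when $\kappa=2$. The Gaussian $L^1$ Poincar\'e inequality (see Pisier
\cite{Pis86}) states that
$\int|\psi|\,p_{s-1}\le C\int\|\nabla\psi\|\,p_{s-1}$ for smooth $\psi$ of mean
zero. Applied $\kappa$ times, it gives
\begin{equation}\label{poincare}
 \int|F|\,p_{s-1}\le Ch_\kappa(a)\le CR^{-\kappa+2\eps}.
\end{equation}

Let $\beta=1-1/s$. The identity
$p_{s-1}(x)\,p_1(x-y)=p_s(y)\,p_\beta(x-\beta y)$ shows that
\[
 \hat\nu_a(\xi)=e^{\|\xi\|^2/(2\beta)}\int e^{-i\xi\cdot x/\beta}\,M_a(x)\,
 p_{s-1}(x)\,dx .
\]
Substitute $M_a(x)=1+c\cdot x+F(x)$. The affine part contributes
$(1-is\,c\cdot\xi)\,e^{-s\|\xi\|^2/2}$, which is within $CR^{-\eps}$ of
$e^{-s\|\xi\|^2/2}$. For $\|\xi\|\le\rho$ we have
$e^{\|\xi\|^2/(2\beta)}\le R^{\kappa-3\eps}$, so $F$ contributes at most
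$CR^{-\eps}$ by \eqref{poincare}. This proves \eqref{flateq}.
\end{proof}

The second lemma is the localized linear programming bound. Test functions are
defined in Section 4.1, and the balls below are those of $\R^d$.

\begin{lemma}\label{count}
Let $S\subset\R^d$ be closed, let $s>0$, and let $\rho=\rho(R)\to\infty$ as
$R\to\infty$. For large $R$, let $G_R\subset B_R$ be a Borel set. For each
$a\in G_R$, let $\nu_a$ be a probability measure carried by $S-a$. Assume that
\[
 \sup_{a\in G_R}\ \sup_{\|\xi\|\le\rho}
 \big|\hat\nu_a(\xi)-e^{-s\|\xi\|^2/2}\big|=o(\rho^{-d}).
\]
Then, for every test function $f$ on $\R^d$,
\[
 \#\big(S\cap B_{R+\sqrt R}\big)\ge(1-o(1))\,\frac{f(0)}{\hat f(0)}\,\rho^d\,|G_R| .
\]
\end{lemma}

\begin{proof}
We may assume that $S_R=S\cap B_{R+\sqrt R}$ is finite. For $\theta\in S_R$, put
$w_a(\theta)=\nu_a(\{\theta-a\})$. Let
$I=\int p_s^2=(2\pi)^{-d}\int e^{-s\|\xi\|^2}d\xi$. All the terms $o(1)$ below are
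uniform in $a\in G_R$.

We use in turn $f\ge0$, Fourier inversion, the sign of $\hat f$ outside the unit
ball, and the hypothesis together with dominated convergence:
\begin{align}
 f(0)\sum_{\theta\in S_R}w_a(\theta)^2
 &\le\iint f\big(\rho(y-y')\big)\,\nu_a(dy)\,\nu_a(dy')
 =\frac1{(2\pi\rho)^d}\int\hat f(\xi/\rho)\,|\hat\nu_a(\xi)|^2d\xi\nonumber\\
 &\le\frac1{(2\pi\rho)^d}\int_{\|\xi\|\le\rho}\hat f(\xi/\rho)\,
 |\hat\nu_a(\xi)|^2d\xi
 =\frac{\hat f(0)\,I+o(1)}{\rho^d}.\label{squares}
\end{align}

On the other hand,
$\int p_s\,d\nu_a=(2\pi)^{-d}\int e^{-s\|\xi\|^2/2}\hat\nu_a(\xi)\,d\xi=I+o(1)$.
The points of $S\setminus S_R$ are at distance at least $\sqrt R$ from $a$, so
they contribute $o(1)$ to this integral. Hence
$\sum_{\theta\in S_R}p_s(\theta-a)\,w_a(\theta)=I+o(1)$. The Cauchy--Schwarz
inequality and \eqref{squares} now give
\[
 \sum_{\theta\in S_R}p_s(\theta-a)^2\ge(1-o(1))\,\frac{f(0)}{\hat f(0)}\,\rho^d\,I .
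\]
Integrate over $a\in G_R$. The integral of the left side is at most $I\,\#S_R$,
and the lemma follows.
\end{proof}

\end{document}
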